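\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}

\title{A short Lyapunov proof of input-to-state stability for a class of second-order port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the input-to-state stability theorem of Elghazi, Jacob and Prieur for second-order port-Hamiltonian systems with a nonlinear dynamic boundary controller. As in their work, the plant is impedance passive, has a Lipschitz Hamiltonian density, and has three boundary traces dominated by its input and output. The controller is strictly input-passive, with a coercive potential and sector-bounded damping. The proof consists in differentiating one explicit Lyapunov functional, and it does not need their smallness condition on the coefficients.
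\end{abstract}

\section{Introduction}\label{sec:intro}

Port-Hamiltonian models describe a physical system through the energy it stores and the power it exchanges with its surroundings. Euler--Bernoulli beams and one-dimensional Schr\"odinger equations lead to models of second order,
\begin{equation}\label{eq:pde}
    \dot x = P_2(\HH x)''+P_1(\HH x)'+P_0\HH x, \qquad t>0,\quad \zeta\in(0,1),
\end{equation}
whose inputs and outputs are boundary values \cite{LZM}. When a feedback loop around such a plant is disturbed, one asks for input-to-state stability (ISS) \cite{Sontag,MP}: the state should be bounded by a decaying function of the initial state plus a function of the size of the disturbances.
\medskip

In the absence of disturbances, Augner and Jacob \cite[Proposition 2.14]{AJ} proved exponential stability of \eqref{eq:pde} for Lipschitz $\HH$ and linear boundary conditions whose dissipation dominates $(\HH x)(0)$, $(\HH x)'(0)$ and $(\HH x)(1)$. Their argument works in the frequency domain. Augner \cite{Aug} treated nonlinear feedback by a multiplier, under a smallness condition on $\HH'$, $P_0$ and $P_1$. For first-order plants and the nonlinear controllers considered below, Ramirez, Zwart and Le Gorrec \cite{RZL} obtained exponential stability, and Schmid and Zwart \cite{SZ} obtained ISS.

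Elghazi, Jacob and Prieur \cite[Theorem 4.4]{EJP} recently proved ISS for second-order plants. Their proof starts from two imported estimates: Augner's multiplier inequality \cite[Lemma 8.1]{Aug}, which brings in a smallness condition, and an integral bound for the controller energy \cite[Lemma 17]{RZL}. From these they derive an observability-type inequality for the closed loop. They then tune several parameters to obtain a contraction over a fixed time interval, and iterate.
\medskip

Here we replace this chain, including both imported estimates, by a direct computation. We add to the energy a small multiple of
\[
    \int_0^1 \mu(\zeta)\Big(\int_0^\zeta x(s)\,ds\Big)^{\!\top} P_2^{-1}x(\zeta)\,d\zeta+2\overline c_1v_1^\top v_2,
    \qquad \mu(\zeta)=\exp\big(e^{\lambda(1-\zeta)}\big)-e,
\]
where $(v_1,v_2)$ is the controller state and $\overline c_1$, $\lambda$ are constants. Under the trace condition and the controller conditions of \cite{EJP} (Assumptions \ref{ass:plant} and \ref{ass:contr} below), the resulting functional satisfies $\dot V\le-\alpha V+C(|d|^2+|d_c|^2)$, where $\alpha>0$ and $d,d_c$ are the disturbances. One integration gives the theorem, with the gains found in \cite{EJP}. The weight $\mu$ absorbs all lower-order terms at once, so the smallness condition \cite[Assumption 4.1(2)]{EJP} is not needed.

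The ingredients have known origins. Perturbing the energy by a small multiplier term is a classical method \cite{KZ}, and strict Lyapunov functionals are a standard route to ISS \cite{MazP,MP}. The term $v_1^\top v_2$ is the usual one for damped oscillators; compare the controller estimates in \cite{RZL}. The form of the integral term comes from Augner \cite{Aug}, whose approach goes back to \cite{CDKP}. Doubly exponential weights are borrowed from Carleman estimates \cite{Hor}. What we add is the use of such a weight in this multiplier, through the identity \eqref{eq:pointwise}, and the resulting Lyapunov functional for the closed loop.
\medskip

Section \ref{sec:problem} describes the system, and Section \ref{sec:solutions} its solutions and energy balance. The theorem is stated and proved in Section \ref{sec:iss}. Section \ref{sec:beam} applies it to a nonuniform beam, and Section \ref{sec:conclusion} concludes.

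\medskip
\noindent\textbf{Notation.} Dots and primes denote derivatives in $t$ and $\zeta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The class $\K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

\section{Problem formulation}\label{sec:problem}

The setting is that of \cite{EJP}. Let $P_0,P_1,P_2\in\R^{n\times n}$, where $P_2=-P_2^\top$ is invertible, $P_1=P_1^\top$ and $P_0+P_0^\top\le0$. Let $\HH\in \mathrm W^{1,\infty}((0,1);\R^{n\times n})$ be symmetric with $m_-I\le\HH(\zeta)\le m_+I$ for some $m_\pm>0$. On $X=\mathrm L^2((0,1);\R^n)$ we use the inner product and the energy
\[
    \langle x_1,x_2\rangle_X=\int_0^1x_1^\top\HH x_2\,d\zeta,\qquad E(x)=\tfrac12\|x\|_X^2 .
\]
Let $\tau(w)\in\R^{4n}$ be the column formed by $w(1),w'(1),w(0),w'(0)$. For $0<m\le2n$, take $W_{B,1},W_C\in\R^{m\times4n}$ and $W_{B,2}\in\R^{(2n-m)\times4n}$ whose rows together are linearly independent. On
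\[
    D(\A)=\{x\in X:\HH x\in \mathrm H^2((0,1);\R^n),\ W_{B,2}\tau(\HH x)=0\}
\]
let $\A x$ be the right-hand side of \eqref{eq:pde}, and put $\BB x=W_{B,1}\tau(\HH x)$ and $\CC x=W_C\tau(\HH x)$. The plant $\dot x=\A x$, $u=\BB x$, $y=\CC x$ is taken to be impedance passive:
\begin{equation}\label{eq:passive}
    \langle x,\A x\rangle_X\le(\BB x)^\top\CC x,\qquad x\in D(\A).
\end{equation}

The controller has state $v=(v_1,v_2)\in\R^{2n_c}$ and equations
\[
    \dot v_1=Kv_2,\qquad \dot v_2=-\nabla\PP(v_1)-\RR(Kv_2)+B_cu_c,\qquad y_c=B_c^\top Kv_2+S_cu_c .
\]
Here $B_c\in\R^{n_c\times m}$, the matrices $K$ and $S_c$ are symmetric and positive definite, and $\delta>0$ denotes the smallest eigenvalue of $S_c$. The potential $\PP$ is positive definite and radially unbounded, with $\PP(0)=0$ and a locally Lipschitz gradient. The damping $\RR$ is locally Lipschitz, with $\RR(0)=0$ and $p^\top\RR(p)\ge0$ for all $p$. The controller stores the energy $E_c(v)=\PP(v_1)+\frac12v_2^\top Kv_2$.

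\subsection{The closed-loop system}

The loop is closed by $u_c=y+d_c$ and $u=d-y_c$, with disturbances $d$ and $d_c$. With the abbreviation $p=Kv_2$, this gives
\begin{equation}\label{eq:loop}
\begin{aligned}
    \dot x&=\A x, & u&=\BB x=d-B_c^\top p-S_c(y+d_c),\qquad y=\CC x,\\
    \dot v_1&=p, & \dot v_2&=-\nabla\PP(v_1)-\RR(p)+B_c(y+d_c).
\end{aligned}
\end{equation}
The state $\tilde x=(x,v)$ lies in $\tilde X=X\times\R^{2n_c}$, normed by $\|\tilde x\|_{\tilde X}^2=\|x\|_X^2+|v_1|^2+v_2^\top Kv_2$. The total energy is $\tilde E(\tilde x)=E(x)+E_c(v)$. Since $\PP$ is continuous, positive definite and radially unbounded, we can fix $\phi_1,\phi_2\in\K_\infty$ with
\begin{equation}\label{eq:phi}
    \phi_1(\|\tilde x\|_{\tilde X})\le\tilde E(\tilde x)\le\phi_2(\|\tilde x\|_{\tilde X}),\qquad\tilde x\in\tilde X .
\end{equation}

\section{Solutions of the closed-loop system}\label{sec:solutions}

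We use the solution concepts of \cite[Definition 3.1]{EJP}.

\begin{defn}\label{def:sol}
A \emph{classical solution} consists of $\tilde x\in C^1([0,\infty);\tilde X)\cap C([0,\infty);D(\A)\times\R^{2n_c})$, disturbances $d,d_c$ of class $C^2$ and a continuous output $y$ that satisfy \eqref{eq:loop} for $t>0$. A \emph{generalized solution} is a limit of classical solutions, where the states converge in $\tilde X$ locally uniformly in time, and the disturbances and outputs converge in $\mathrm L^2_{\mathrm{loc}}([0,\infty);\R^m)$.
\end{defn}

Existence and uniqueness are a separate question, treated in \cite[Section 3]{SZ} for $d_c=0$ and in \cite[Section 3]{EJP} in general. Our proof uses neither, since it applies to every generalized solution.

Along a classical solution, \eqref{eq:passive} gives $\dot E\le u^\top y$, and \eqref{eq:loop} gives $\dot E_c=-p^\top\RR(p)+p^\top B_c(y+d_c)$. When we insert the formula for $u$ and add, the terms $p^\top B_cy$ cancel. This leaves the energy balance
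\begin{equation}\label{eq:balance}
    \dot{\tilde E}\le-\delta|y|^2-p^\top\RR(p)+y^\top(d-S_cd_c)+p^\top B_cd_c .
\end{equation}

\section{Input-to-state stability}\label{sec:iss}

Our two hypotheses are Assumptions 4.1(1) and 4.3 of \cite{EJP}.

\begin{assumption}\label{ass:plant}
There is $\kappa>0$ such that $\kappa\, b(x)\le|\BB x|^2+|\CC x|^2$ for all $x\in D(\A)$, where
\[
    b(x):=|(\HH x)(0)|^2+|(\HH x)'(0)|^2+|(\HH x)(1)|^2 .
\]
\end{assumption}

\begin{assumption}\label{ass:contr}
There are $\overline c_1,\underline c_1,\overline c_2,\underline c_2>0$ such that, for all $v_1,p\in\R^{n_c}$,
\[
    \overline c_1v_1^\top\nabla\PP(v_1)\ge\PP(v_1)\ge\underline c_1|v_1|^2,
    \qquad
    \overline c_2\,p^\top\RR(p)\ge|p|^2\ge\underline c_2|\RR(p)|^2 .
\]
\end{assumption}

The gains are expressed through the positive constants
\[
    a_1:=\frac1{2\delta},\qquad a_2:=\frac{\|S_c\|^2}{2\delta}+\frac{\overline c_2\|B_c\|^2}{4}.
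\]

\begin{thm}\label{thm:main}
In the setting of Section \ref{sec:problem}, let Assumptions \ref{ass:plant} and \ref{ass:contr} hold. For every $M>1$ there is $\alpha>0$ such that every generalized solution of \eqref{eq:loop}, with any initial state $\tilde x_0\in\tilde X$ and any $d,d_c\in \mathrm L^2_{\mathrm{loc}}([0,\infty);\R^m)$, satisfies
\begin{equation}\label{eq:energyISS}
    \tilde E(\tilde x(t))\le Me^{-\alpha t}\tilde E(\tilde x_0)+M\int_0^te^{-\alpha(t-s)}\big(a_1|d(s)|^2+a_2|d_c(s)|^2\big)\,ds,\qquad t\ge0 .
\end{equation}
Consequently, \eqref{eq:loop} is input-to-state stable: for all $C_1>a_1$ and $C_2>a_2$ there are $T_0>0$ and $\beta_0\in(0,1)$ such that, for all these solutions and all $t\ge0$,
\begin{equation}\label{eq:ISS}
    \|\tilde x(t)\|_{\tilde X}\le\phi_1^{-1}\Big(3\beta_0^{t/T_0}\phi_2(\|\tilde x_0\|_{\tilde X})\Big)
    +\phi_1^{-1}\Big(3C_1\|d\|_{\mathrm L^2(0,t)}^2\Big)+\phi_1^{-1}\Big(3C_2\|d_c\|_{\mathrm L^2(0,t)}^2\Big).
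\end{equation}
The factor $3$ in the first term can be omitted if $\phi_2$ in \eqref{eq:phi} is chosen with $3\tilde E\le\phi_2(\|\cdot\|_{\tilde X})$, as is always possible.
\end{thm}

The structure of the differential operator enters only through the following lemma.

\begin{lemma}\label{lem:q}
There are a bounded quadratic form $q$ on $X$ and a constant $c>0$ such that, along every classical solution,
\[
    \frac{d}{dt}q(x)\le-E(x)+c\,b(x).
\]
\end{lemma}

\begin{proof}
For a parameter $\lambda>0$, define on $[0,1]$
\[
    h=e^{\lambda(1-\zeta)},\qquad g=e^{h},\qquad\mu=g-g(1).
\]
Then $h,g\ge1$, $0\le\mu\le g$ and $\mu'=g'=-\lambda hg<0$. Put $J=P_2^{-1}=-J^\top$ and
\[
    w=\HH x,\qquad z(\zeta)=\int_0^\zeta x(s)\,ds,\qquad\eta=\lambda hz,\qquad q(x)=\int_0^1\mu\,z^\top Jx\,d\zeta .
\]
The form $q$ is bounded by the Cauchy--Schwarz inequality. Moreover, $(\mu z)'=\mu x-g\eta$ and $\eta'=\lambda(hx-\eta)$. We write $|\xi|_\HH^2=\xi^\top\HH(\zeta)\xi$, and $C$ denotes constants that depend only on $\HH,P_0,P_1,P_2$, and not on $\lambda$.

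Integrating \eqref{eq:pde} over $(0,\zeta)$ gives
\[
    J\dot z=w'+r,\qquad r:=JP_1\big(w-w(0)\big)-w'(0)+JP_0\int_0^\zeta w(s)\,ds .
\]
Since $\dot x=\dot z'$ and $\mu z$ vanishes at both endpoints, an integration by parts yields
\begin{equation}\label{eq:qdot}
    \frac d{dt}q(x)=\int_0^1\big(\mu\,\dot z^\top Jx-(\mu z)'^{\top}J\dot z\big)\,d\zeta=-\int_0^1(2\mu x-g\eta)^\top(w'+r)\,d\zeta .
\end{equation}

We write the term containing $w'$ as a derivative plus a positive quadratic form, up to terms in $\HH'$. At each time $x=\HH^{-1}w$ is Lipschitz in $\zeta$, so the product rule gives, almost everywhere,
\begin{align*}
    \big(\mu|x|_\HH^2\big)'&=2\mu\,x^\top w'-\lambda gh|x|_\HH^2-\mu\,x^\top\HH'x,\\
    \big(-g\,\eta^\top w\big)'&=-g\,\eta^\top w'-\lambda g\big(h|x|_\HH^2-(h+1)\eta^\top w\big),\\
    \big(\tfrac12g|\eta|_\HH^2\big)'&=-\lambda g\big((\tfrac h2+1)|\eta|_\HH^2-h\,\eta^\top w\big)+\tfrac12g\,\eta^\top\HH'\eta .
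\end{align*}
With $F=\mu|x|_\HH^2-g\,\eta^\top w+\frac12g|\eta|_\HH^2$, the sum of these three lines reads
\begin{equation}\label{eq:pointwise}
    (2\mu x-g\eta)^\top w'=F'+\lambda gQ+\mu\,x^\top\HH'x-\tfrac12g\,\eta^\top\HH'\eta,
\end{equation}
where
\[
    Q=\tfrac h2|2x-\eta|_\HH^2-\eta^\top w+|\eta|_\HH^2
    \ \ge\ 2|x|_\HH^2-3\eta^\top w+\tfrac32|\eta|_\HH^2
    \ \ge\ \tfrac15\big(|x|_\HH^2+|\eta|_\HH^2\big).
\]
Here we used $h\ge1$ and $3\eta^\top w\le\frac95|x|_\HH^2+\frac54|\eta|_\HH^2$.

Let $Z=\int_0^1g\,(|x|_\HH^2+|\eta|_\HH^2)\,d\zeta$, so that $\int_0^1\lambda gQ\,d\zeta\ge\lambda Z/5$. Since $0\le\mu\le g$, the integrals of the two terms containing $\HH'$ are bounded in modulus by $CZ$. Completing the square at $\zeta=1$, where $\mu=0$, and using $\eta(0)=0$, we get
\[
    F(1)-F(0)\ge-\tfrac12g(1)|x(1)|_\HH^2-\mu(0)|x(0)|_\HH^2\ge-Cg(0)\,b(x).
\]
Finally, $g$ is decreasing, so $g(\zeta)\big|\int_0^\zeta w\,ds\big|^2\le\int_0^1g|w|^2\,ds$ by the Cauchy--Schwarz inequality. Hence
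\[
    \int_0^1\big|(2\mu x-g\eta)^\top r\big|\,d\zeta\le CZ+\int_0^1g|r|^2\,d\zeta\le CZ+Cg(0)\,b(x).
\]
Inserting \eqref{eq:pointwise} and these bounds into \eqref{eq:qdot}, we obtain
\[
    \frac d{dt}q(x)\le-\Big(\frac\lambda5-C\Big)Z+Cg(0)\,b(x).
\]
Since $Z\ge E(x)$, the choice $\lambda=5(C+1)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both sides of \eqref{eq:energyISS} are continuous under the convergence in Definition \ref{def:sol}, so it suffices to prove \eqref{eq:energyISS} for classical solutions. Put
\[
    N=\delta|y|^2+\frac{|p|^2}{\overline c_2},\qquad G=a_1|d|^2+a_2|d_c|^2,
\]
and fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)/(1-\varepsilon)^2\le M$. By the choice of $a_1$ and $a_2$, we have $\delta^{-1}|d-S_cd_c|^2+\overline c_2|B_cd_c|^2\le4G$. Thus \eqref{eq:balance}, Assumption \ref{ass:contr} and the Cauchy--Schwarz inequality give
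\begin{equation}\label{eq:Edot}
    \dot{\tilde E}\le-N+2\sqrt{NG}\le-\varepsilon N+\frac{G}{1-\varepsilon}.
\end{equation}

Let $\Psi(\tilde x)=q(x)+2\overline c_1v_1^\top v_2$ and $f=B_c(y+d_c)-\RR(p)$. Assumption \ref{ass:contr} and Young's inequality show that
\[
    2\overline c_1v_1^\top\dot v_2\le-2\PP(v_1)+2\overline c_1v_1^\top f\le-\PP(v_1)+\frac{\overline c_1^{\,2}}{\underline c_1}|f|^2 .
\]
Also $\dot v_1^\top v_2=v_2^\top Kv_2=p^\top K^{-1}p$. Together with Lemma \ref{lem:q} and Assumption \ref{ass:plant}, this gives
\[
    \dot\Psi\le-\tilde E+\frac c\kappa\big(|u|^2+|y|^2\big)+\big(2\overline c_1+\tfrac12\big)p^\top K^{-1}p+\frac{\overline c_1^{\,2}}{\underline c_1}|f|^2 .
\]
The vectors $u$ and $f$ are linear in $y,p,\RR(p),d,d_c$, and the squared norm of each of these is at most a constant times $N+G$. Furthermore, $q$ is bounded and $\underline c_1|v_1|^2\le\PP(v_1)$. Hence there is $L>0$, depending only on the system, such that
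\begin{equation}\label{eq:Psi}
    \dot\Psi\le-\tilde E+L(N+G),\qquad|\Psi|\le L\tilde E .
\end{equation}

The Lyapunov functional is
\[
    V=\tilde E+\frac\varepsilon L\Psi,\qquad\text{so that}\qquad(1-\varepsilon)\tilde E\le V\le(1+\varepsilon)\tilde E .
\]
When we combine \eqref{eq:Edot} and \eqref{eq:Psi}, the terms in $N$ cancel. With $\alpha=\varepsilon/(2L)$,
\[
    \dot V\le-\frac\varepsilon L\tilde E+\Big(\frac1{1-\varepsilon}+\varepsilon\Big)G\le-\alpha V+\frac{1+\varepsilon}{1-\varepsilon}\,G .
\]
Multiplying by $e^{\alpha t}$, integrating and comparing $V$ with $\tilde E$ proves \eqref{eq:energyISS}.

For \eqref{eq:ISS}, take $M=3/(1+a_1/C_1+a_2/C_2)>1$, $T_0=1$ and $\beta_0=e^{-\alpha}$. The numbers $M/3$, $Ma_1/(3C_1)$ and $Ma_2/(3C_2)$ sum to one, so \eqref{eq:energyISS} implies
\[
    \tilde E(\tilde x(t))\le\max\Big\{3\beta_0^{t/T_0}\tilde E(\tilde x_0),\ 3C_1\|d\|_{\mathrm L^2(0,t)}^2,\ 3C_2\|d_c\|_{\mathrm L^2(0,t)}^2\Big\}.
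\]
Applying $\phi_1^{-1}$ and using \eqref{eq:phi} gives \eqref{eq:ISS} and the last assertion of the theorem.
\end{proof}

\begin{remark}
\begin{enumerate}
    \item Estimate \eqref{eq:ISS}, with the same range of $C_1$ and $C_2$, is the one reached at the end of the proof of \cite[Theorem 4.4]{EJP}. The statement there has no factor $3$ in the first term, and that form is the last assertion of Theorem \ref{thm:main}. It does require some room in \eqref{eq:phi}. Indeed, for $\PP(v_1)=\frac12|v_1|^2$, $\phi_1(r)=\phi_2(r)=\frac12r^2$ and $d=d_c=0$, it would read $\tilde E(\tilde x(t))\le\beta_0^{t/T_0}\tilde E(\tilde x_0)$. This fails for the classical solution starting from $x=0$, $v_2=0$, $v_1\ne0$, whose energy has zero derivative at $t=0$.
    \item The integral in \eqref{eq:energyISS} is at most $\alpha^{-1}\big(a_1\|d\|_{\mathrm L^\infty}^2+a_2\|d_c\|_{\mathrm L^\infty}^2\big)$. Under the same assumptions, the closed loop is therefore also ISS with respect to bounded disturbances.
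\end{enumerate}
\end{remark}

\section{Application: a nonuniform Euler--Bernoulli beam}\label{sec:beam}

Consider the beam $\rho\,\ddot\omega+(EI\,\omega'')''=0$, where the mass density $\rho$ and the bending stiffness $EI$ are positive Lipschitz functions on $[0,1]$. It has the form \eqref{eq:pde} with
\[
    x=\begin{pmatrix}\rho\dot\omega\\ \omega''\end{pmatrix},\qquad
    \HH=\begin{pmatrix}1/\rho&0\\0&EI\end{pmatrix},\qquad
    P_2=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad P_1=P_0=0 .
\]
The components of $w=\HH x$ are the velocity and the bending moment. Let the beam be hinged at $\zeta=1$ and driven by a force and a torque at $\zeta=0$:
\[
    w(1)=0,\qquad u=\begin{pmatrix}w_2'(0)\\-w_2(0)\end{pmatrix},\qquad y=\begin{pmatrix}w_1(0)\\w_1'(0)\end{pmatrix}.
\]
Then $\langle x,\A x\rangle_X=[w_2w_1'-w_1w_2']_0^1=u^\top y$ and $b(x)=|u|^2+|y|^2$, so \eqref{eq:passive} and Assumption \ref{ass:plant} hold. Theorem \ref{thm:main} therefore applies with any controller from Section \ref{sec:problem} that satisfies Assumption \ref{ass:contr}. One example is $\PP(v_1)=\frac12|v_1|^2+\frac14|v_1|^4$, $\RR(p)=p$, with $K$, $B_c$ and $S_c$ equal to the $2\times2$ identity matrix.

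For $\rho=1$ and $EI=e^{3\zeta}$ we have $\|(\zeta-1)\HH'\HH^{-1}\|_{\mathrm L^\infty}=3$. This beam is covered by Theorem \ref{thm:main}, although \cite[Assumption 4.1(2)]{EJP} requires that norm to be less than $2$.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions \ref{ass:plant} and \ref{ass:contr}, the energy of the closed loop becomes an ISS Lyapunov functional once two small explicit cross terms are added. This proves the theorem of \cite{EJP} with the same gains and without a smallness condition on $\HH'$, $P_0$ or $P_1$. The constants produced by the doubly exponential weight are large, and we make no claim that the decay rate $\alpha$ is close to optimal.

\end{document}
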